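\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\VCal}{\mathcal{V}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\conv}{\mathop{\rm conv}}
\newcommand{\Span}{\mathop{\rm span}}

\begin{document}

\begin{center}
{\bf{\LARGE{Exact Complexity and the Role of Feedback \\[.2cm] in High-Order Optimization}}}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the exact minimax error of convex minimization by high-order proximal steps. These are the implicit gradient steps whose step size obeys the algebraic equation $\lambda^p\|\nabla\Phi(x)\|^{p-1}=\theta$ of Lin and Jordan. As in their framework, an iteration may include a low-dimensional search. Our first result applies to a general class of algebraic equations: for every number of iterations, the minimax error equals the value of a scalar optimal control problem. For order $p$ we solve this problem explicitly. The error after $N$ iterations from distance $R$ is given by a one-line recursion, it is asymptotic to $p^pR^{p+1}/(\theta N^{(3p+1)/2})$, and one algorithm attains it for all $N$ and $R$ at once. To our knowledge, such an exact result was available only for $p=1$. Our second result shows that feedback is necessary in the limit $p=\infty$, where each step has length $r$. Every inertial method with predetermined nonnegative coefficients, whatever its memory, needs $\Omega(R/r)$ steps to halve the objective gap, and so does not accelerate at all. Adding one comparison of function values per step to such a method reduces the count to $\lceil 3(R/r)^{2/3}\rceil$.
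\end{abstract}

\section{Introduction}
Acceleration in first-order convex optimization needs no feedback. Its coefficients can be fixed before the function is seen, and nothing is lost in the worst case by doing so. The optimized gradient method~\citep{Drori-2014,Kim-2016} attains the exact minimax error for smooth convex functions~\citep{Drori-2017}, and the second method of~\citet{Guler-1992} attains the exact minimax error for proximal steps~\citep{Jang-2023}. Both methods have predetermined coefficients.

Less is known at order $p\geq 2$. Acceleration with predetermined weights gives the rate $O(k^{-(p+1)})$~\citep{Nesterov-2008,Nesterov-2021a}. The faster rate $O(k^{-(3p+1)/2})$ was obtained by~\citet{Monteiro-2013} for $p=2$ and by~\citet{Gasnikov-2019}, \citet{Jiang-2019} and~\citet{Bubeck-2019} in general, and its exponent cannot be improved~\citep{Arjevani-2019}. \citet{Lin-2022} traced these algorithms to the inertial system
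\begin{equation}\label{Sys:general}
\ddot{x}(t)+\alpha(t)\dot{x}(t)+\beta(t)\nabla^2\Phi(x(t))\dot{x}(t)+b(t)\nabla\Phi(x(t))=0,
\end{equation}
in which $(\alpha,\beta,b)$ are generated in closed loop by a control $\lambda(\cdot)$ tied to the gradient norm. An iteration of their implicit discretization searches a segment for a point $y$ and then moves to the solution $x$ of
\begin{equation}\label{Eq:step}
x=y-\lambda\nabla\Phi(x),\qquad \lambda^p\|\nabla\Phi(x)\|^{p-1}=\theta.
\end{equation}

This description separates a plant, Eq.~\eqref{Eq:step}, from a controller, which chooses the points $y$. Two questions follow. What is the best controller for this plant? And does the controller need feedback? \citet{Lin-2022} analyze one closed-loop controller and argue that feedback is fundamental, but their results are upper bounds and settle neither question. We answer the first question for every $p\in[1,\infty]$. We answer the second for $p=\infty$, within the class of inertial methods with nonnegative coefficients.

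\paragraph{Our contribution.} We work under the following assumption:
\begin{quote}
\centering
\textit{$\Phi:\br^d\rightarrow\br$ is convex, it has a minimizer $x^\star$ with $\|x_0-x^\star\|\leq R$, \\ and $\Phi(x_0)-\Phi(x^\star)\leq\Delta$, where $\Delta\in(0,+\infty]$.}
\end{quote}
We call such a function an \emph{instance}. Our results are as follows.
\begin{enumerate}
\item For a general algebraic equation $\lambda\|\nabla\Phi(x)\|=\rho(\|\nabla\Phi(x)\|)$, we prove that the minimax error after $N$ iterations \emph{equals} the value of an optimal control problem with one state and one control (Theorem~\ref{Theorem:Exact}). The lower bound holds for all deterministic methods in high dimension.

\item For Eq.~\eqref{Eq:step} we solve the control problem. The minimax error is
\begin{equation*}
\frac{p^pR^{p+1}}{\theta\,t_N^{p+1}(t_N-p)^{\frac{p-1}{2}}},\quad\text{where}\quad t_1=p+1,\quad t_k^p(t_k-p-1)^{\frac{p+1}{2}}=t_{k-1}^{p+1}(t_{k-1}-p)^{\frac{p-1}{2}}.
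\end{equation*}
It is attained by an algorithm that searches one segment per iteration and knows neither $N$ nor $R$ (Theorem~\ref{Theorem:Power}). The proof uses a Lyapunov function that is concave in the objective gap. The algorithm also runs with tensor steps (Corollary~\ref{Cor:Tensor}).

\item For steps of length at most $r$, we prove that open-loop inertial methods need more than $R/(132r)$ steps to halve the gap (Theorem~\ref{Theorem:Open}). This holds even if they are tuned to $N$, $R$ and $\Delta$ and are judged by their best iterate. For steps of length $r$, one bit of feedback per step restores the exponent $2/3$ (Theorem~\ref{Theorem:Bit}).
\end{enumerate}
The exact values concern the step in Eq.~\eqref{Eq:step}, with the search counted as part of the iteration. For tensor steps we prove only an upper bound. Whether feedback is necessary at a fixed finite order $p\geq2$ is not settled here.

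\paragraph{Further related work.} The closest algorithm to ours is the high-order proximal-point method with segment search of~\citet{Nesterov-2021b}; see also~\citet{Ahookhosh-2021}. It uses the same step and the same search, and it attains the optimal exponent. We update the auxiliary sequence differently, and this is what makes the algorithm exactly optimal. \citet{Kovalev-2022} and~\citet{Carmon-2022} removed the search while keeping the exponent. Their methods still use feedback, through a stopping test and a damping rule respectively. The recent Newton method of~\citet{Doikov-2026} has predetermined parameters and the rate $O(k^{-3})$. The lower bounds of~\citet{Agarwal-2018}, \citet{Arjevani-2019} and~\citet{Dorn-2026} concern the order of the error.

Exact complexity results have so far belonged to first-order and classical proximal oracles. Besides the works cited above, see~\citet{Drori-2016} and~\citet{Grimmer-2025}. Acceleration by low-dimensional search goes back to~\citet{Nemirovski-1982}, and~\citet{Drori-2020} used subspace searches to design exactly optimal first-order methods.

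The case $p=\infty$ is the ball optimization oracle of~\citet{Carmon-2020}, who proved that $(R/r)^{2/3}$ calls are necessary and sufficient up to logarithmic factors. The unaccelerated iteration is studied in detail by~\citet{Richtarik-2026}. Lower bounds for first-order methods with predetermined coefficients appear in~\citet{Ma-2026a}, \citet{Ma-2026b} and~\citet{Vernimmen-2026}.

\paragraph{Organization.} Section~\ref{sec:control} defines the model and reduces its minimax error to a control problem. Section~\ref{sec:Lyapunov} solves that problem at order $p$ and presents the optimal algorithm. Section~\ref{sec:open} treats open-loop methods, and Section~\ref{sec:conclusions} lists the remaining questions.

\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean, $[x,v]$ is the segment joining $x$ and $v$, and $u_+=\max\{u,0\}$. We write $\Phi^\star=\Phi(x^\star)$, and $\partial\Phi$ denotes the subdifferential. The class $\FCal_\ell^p(\br^d)$ consists of the convex functions whose $p$-th derivative is $\ell$-Lipschitz in the operator norm. When an algorithm stops at a minimizer, all later iterates are taken to equal that point.

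\section{The Optimal Control Problem}\label{sec:control}
In this section we attach an oracle to each algebraic equation and compute its minimax error.

\subsection{Algebraic equation}
A \emph{law} is a function $\rho:(0,+\infty)\rightarrow(0,+\infty)$ such that $\rho(s)$ is nondecreasing and $\rho(s)/s$ is nonincreasing. Every law is continuous. We set
\begin{equation*}
\lambda(s)=\frac{\rho(s)}{s},\qquad \psi(s)=s\rho(s),\qquad \psi(0)=0.
\end{equation*}
Thus $\rho(s)$ is the length of a step and $\lambda(s)$ its step size when the gradient norm is $s$. An \emph{answer} at $y\in\br^d$ is a pair $(x,g)$ with $g\in\partial\Phi(x)$ and
\begin{equation}\label{Eq:answer}
x=y-\lambda(\|g\|)g\quad\text{if } g\neq0,\qquad\qquad \|x-y\|\leq\rho(0+)\quad\text{if } g=0.
\end{equation}
The oracle returns an answer together with $\Phi(x)$. If there are several answers, a guarantee must hold for each of them. Every answer satisfies $\langle g,y-x\rangle=\psi(\|g\|)$.

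Answers are proximal steps. Let $\kappa(g)=\int_0^{\|g\|}\rho(s)ds$, let $K$ be the convex conjugate of $\kappa$, and define the envelope
\begin{equation}\label{Def:envelope}
\Phi_\rho(y)=\min_{x\in\br^d}\ \{\Phi(x)+K(y-x)\}.
\end{equation}
We have two main examples.
\begin{itemize}
\item The \emph{power law} is $\rho(s)=(\theta s)^{1/p}$, with $\theta>0$ and real $p\geq1$. It gives Eq.~\eqref{Eq:step}, and $K(z)=\frac{\|z\|^{p+1}}{(p+1)\theta}$.
\item The \emph{ball law} is $\rho\equiv r$. It is the limit of the power law with $\theta=r^p$ as $p\rightarrow\infty$. Here Eq.~\eqref{Def:envelope} minimizes $\Phi$ over the ball of radius $r$ around $y$.
\end{itemize}

\begin{lemma}\label{Lemma:search}
Every convex function $\Phi:\br^d\rightarrow\br$ has an answer at every point. Suppose that $y$ minimizes $\Phi_\rho$ over a compact convex set $S$ and that $(x,g)$ is an answer at $y$. Then $\Phi(x)\leq\min_{z\in S}\Phi(z)$. Moreover, either $x$ minimizes $\Phi$, or $g\neq0$ and
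\begin{equation}\label{Eq:VI}
\langle g,z-y\rangle\geq0,\quad\forall z\in S.
\end{equation}
\end{lemma}
\begin{proof}
Since $\kappa$ is finite, $K$ is closed and grows superlinearly. Hence the minimum in Eq.~\eqref{Def:envelope} is attained, and $\Phi_\rho$ is finite and convex. Eq.~\eqref{Eq:answer} says that $y-x\in\partial\kappa(g)$, or equivalently $g\in\partial K(y-x)$. So the answers are the pairs in which $x$ attains the minimum and $g\in\partial\Phi(x)\cap\partial K(y-x)$. This intersection is nonempty by the sum rule. It equals $\partial\Phi_\rho(y)$, because the Fenchel--Young gap of $\Phi_\rho$ at $(y,g)$ is the sum of the gaps of $\Phi$ at $(x,g)$ and of $K$ at $(y-x,g)$.

Since $K\geq0=K(0)$, we have $\Phi(x)\leq\Phi_\rho(y)\leq\Phi_\rho(z)\leq\Phi(z)$ for $z\in S$. By the optimality of $y$, some $g'\in\partial\Phi_\rho(y)$ satisfies Eq.~\eqref{Eq:VI}. If $x$ does not minimize $\Phi$, then $g$ and $g'$ are nonzero. Both are then positive multiples of $y-x$, so $g$ satisfies Eq.~\eqref{Eq:VI} as well.
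\end{proof}

\subsection{Exact minimax error}
A \emph{method of width $m$} is a deterministic procedure of the following kind. At iteration $k$ it uses its earlier observations to choose a set $S_k$ in an affine subspace of dimension at most $m$, and it receives the oracle's reply at every point of $S_k$. After $N$ iterations it outputs any point of $\br^d$. It may know $\rho$, $N$, $R$ and $\Delta$. The implicit discretization of~\citet[Section~4.1]{Lin-2022} and the exact method of~\citet{Nesterov-2021b} have width one. The \emph{minimax error} is the infimum over methods of the supremum over instances of the objective gap at the output.

Our control problem has a state $\delta_k$, which represents the objective gap, and a control $s_k>0$, which represents the gradient norm:
\begin{equation}\label{Def:control}
\VCal_N(R,\Delta)=\sup\left\{\delta_N>0\ \left|\ \delta_0\leq\Delta,\quad\delta_k=\delta_{k-1}-\psi(s_k),\quad\sum_{k=1}^N\frac{\delta_{k-1}^2}{s_k^2}\leq R^2\right.\right\}.
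\end{equation}
The supremum of the empty set is zero.

\begin{theorem}\label{Theorem:Exact}
Let $\rho$ be a law and $N\geq1$.
\begin{enumerate}
\item On every instance, Algorithm~\ref{Algorithm:I} satisfies $\Phi(x_N)-\Phi^\star\leq\VCal_N(R,\Delta)$.
\item If $m\geq0$ and $d\geq(m+2)N+2$, then every method of width $m$ has worst-case error at least $\VCal_N(R,\Delta)$.
\end{enumerate}
In particular, for $m\geq2$ and $d\geq(m+2)N+2$, the minimax error equals $\VCal_N(R,\Delta)$.
\end{theorem}

\begin{algorithm}[!t]
\caption{Exactly Optimal Algorithm for a General Law}\label{Algorithm:I}
\begin{algorithmic}
\STATE \textbf{STEP 0:} Take $x_0\in\br^d$ and any $\zeta_0\leq\Phi^\star$. Set $v_0(\zeta)=x_0$ for all $\zeta\in\br$, $S_1=\{x_0\}$ and $k=1$.
\STATE \textbf{STEP 1:} Find a minimizer $y_k$ of $\Phi_\rho$ over $S_k$ and an answer $(x_k,g_k)$ at $y_k$. If $g_k=0$, \textbf{stop}.
\STATE \textbf{STEP 2:} Update the affine map $\zeta\mapsto v_k(\zeta)$ by
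\begin{equation*}
v_k(\zeta)=v_{k-1}(\zeta)-\frac{\Phi(x_k)+\psi(\|g_k\|)-\zeta}{\|g_k\|^2}\,g_k.
\end{equation*}
\STATE \textbf{STEP 3:} Set $S_{k+1}=\conv\{x_k,v_k(\zeta_0),v_k(\Phi(x_k))\}$, increase $k$ by one and return to \textbf{STEP 1}.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The guarantee does not depend on $\zeta_0$. This number is first used after $g_1$ is known, and $\zeta_0=\Phi(x_1)-R\|g_1\|$ is always valid. The map $v_k(\cdot)$ is stored as two vectors. It performs a step in the manner of~\citet{Polyak-1969} for all guesses $\zeta$ of the optimal value at once.
\end{remark}

The upper bound rests on the fact that the search makes a single number control both the descent of $x_k$ and the progress of $v_k$.

\begin{lemma}\label{Lemma:basic}
Let $g\in\partial\Phi(x^+)$ satisfy $\langle g,y-x^+\rangle\geq\psi(\|g\|)$, and suppose that $\langle g,z-y\rangle\geq0$ for $z\in\{x,v\}$. Then the number $c=\Phi(x^+)-\Phi^\star+\psi(\|g\|)$ satisfies
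\begin{equation*}
c\leq\Phi(x)-\Phi^\star,\qquad c\leq\langle g,v-x^\star\rangle.
\end{equation*}
\end{lemma}
\begin{proof}
We have $\langle g,z-x^+\rangle\geq\psi(\|g\|)$ for $z\in\{x,v\}$. For $z=x$, combine this with $\Phi(x)\geq\Phi(x^+)+\langle g,x-x^+\rangle$. For $z=v$, add $\langle g,x^+-x^\star\rangle\geq\Phi(x^+)-\Phi^\star$.
\end{proof}

The lower bound uses a maximum of affine functions with orthogonal gradients, as in~\citet{Nemirovski-1983}. We read the heights and slopes from a trajectory of the control problem.

\begin{lemma}\label{Lemma:chain}
Let $e_1,\ldots,e_k$ be orthonormal, let $\delta_j=\delta_{j-1}-\psi(s_j)$ with $s_j>0$, and set
\begin{equation*}
\Phi_k(x)=\max_{1\leq j\leq k}\ \{\delta_{j-1}-s_j\langle e_j,x\rangle\}.
\end{equation*}
If $\langle e_k,y\rangle=0$, then every answer $(x,g)$ for $\Phi_k$ at $y$ has $x-y\in\Span\{e_1,\ldots,e_k\}$ and $\Phi_k(x)\geq\delta_k$.
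\end{lemma}
\begin{proof}
The vector $-g$ is a convex combination of the vectors $s_je_j$. It is therefore nonzero, and the first claim follows from Eq.~\eqref{Eq:answer}. The number $u=-\langle e_k,g\rangle$ satisfies $0\leq u\leq\min\{\|g\|,s_k\}$. If $u>0$, the two monotonicity properties of a law give
\begin{equation*}
\langle e_k,x\rangle=\lambda(\|g\|)u\leq\lambda(u)u=\rho(u)\leq\rho(s_k).
\end{equation*}
If $u=0$, then $\langle e_k,x\rangle=0$. In both cases $\Phi_k(x)\geq\delta_{k-1}-s_k\rho(s_k)=\delta_k$.
\end{proof}

\paragraph{Proof of Theorem~\ref{Theorem:Exact}:} \textit{We first prove the upper bound.} Since $x_{k-1}\in S_k$, Lemma~\ref{Lemma:search} shows that $\Phi(x_k)$ is nonincreasing. We may thus assume that none of $x_1,\ldots,x_N$ is a minimizer, so that Eq.~\eqref{Eq:VI} holds at each iteration. Put
\begin{equation*}
s_k=\|g_k\|,\qquad c_k=\Phi(x_k)-\Phi^\star+\psi(s_k),\qquad v_k=v_k(\Phi^\star).
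\end{equation*}
The map $v_{k-1}(\cdot)$ is affine and $\zeta_0\leq\Phi^\star\leq\Phi(x_{k-1})$, so $v_{k-1}\in S_k$. Lemma~\ref{Lemma:basic} gives $c_k\leq\Phi(x_{k-1})-\Phi^\star$ and
\begin{equation*}
\|v_k-x^\star\|^2=\|v_{k-1}-x^\star\|^2-\frac{2c_k}{s_k^2}\langle g_k,v_{k-1}-x^\star\rangle+\frac{c_k^2}{s_k^2}\leq\|v_{k-1}-x^\star\|^2-\frac{c_k^2}{s_k^2}.
\end{equation*}
Hence $\sum_{k=1}^Nc_k^2/s_k^2\leq R^2$. Define $\delta_N=\Phi(x_N)-\Phi^\star$ and $\delta_{k-1}=\delta_k+\psi(s_k)$. Backward induction gives $0<\delta_{k-1}\leq c_k\leq\Phi(x_{k-1})-\Phi^\star$. This trajectory is feasible in Eq.~\eqref{Def:control}, so $\delta_N\leq\VCal_N(R,\Delta)$.

\textit{We now prove the lower bound.} Translate so that $x_0=0$, and take any feasible trajectory in Eq.~\eqref{Def:control}. Subtracting an arbitrarily small constant from all the $\delta_k$ keeps it feasible and makes the sum strictly smaller than $R^2$. After doing so, choose $s_{N+1}$ so large that $\sum_{k=1}^{N+1}\delta_{k-1}^2/s_k^2\leq R^2$.

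We run the method and choose directions as it proceeds. When it names $S_k$, we pick a unit vector $e_k$ orthogonal to $e_1,\ldots,e_{k-1}$ and to every point of $S_1\cup\cdots\cup S_k$. We reply on $S_k$ with answers for $\Phi_k$, except that a point queried earlier receives its earlier reply. When the method outputs $z$, we pick a unit vector $e_{N+1}$ orthogonal to $z$, to $e_1,\ldots,e_N$ and to all the $S_k$. Each choice imposes at most $(m+2)N+1$ linear conditions, so it is possible. Define
\begin{equation*}
\Phi(x)=\Big(\max_{1\leq j\leq N+1}\ \{\delta_{j-1}-s_j\langle e_j,x\rangle\}\Big)_+.
\end{equation*}
This function is nonnegative and vanishes at $x^\star=\sum_{j=1}^{N+1}(\delta_{j-1}/s_j)e_j$. Since $\|x^\star\|\leq R$ and $\Phi(0)=\delta_0\leq\Delta$, it is an instance.

Consider an answer $(x,g)$ first given at iteration $k$. By Lemma~\ref{Lemma:chain}, $\langle e_j,x\rangle=0$ for $j>k$. The value of the $j$-th piece at $x$ is then $\delta_{j-1}\leq\delta_k\leq\Phi_k(x)$, and $\delta_k>0$. So $\Phi(x)=\Phi_k(x)$, and $\Phi\geq\Phi_k$ gives $g\in\partial\Phi(x)$. All replies are therefore valid for $\Phi$. Finally, $\langle e_{N+1},z\rangle=0$ gives $\Phi(z)-\Phi^\star\geq\delta_N$. Taking the supremum over trajectories proves the claim. \hfill$\square$

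\subsection{Discussion}
\paragraph{Larger searches.} The value in Theorem~\ref{Theorem:Exact} does not depend on $m\geq2$. In high dimension, even a search over the span of all earlier gradients has no better worst case than the triangle of Algorithm~\ref{Algorithm:I}.

\paragraph{The ball law.} For $\rho\equiv r$ and $\Delta<+\infty$, the control problem has a closed form. Put $\tau_k=\psi(s_k)/\delta_{k-1}\in(0,1)$. The constraint becomes $\sum_k\tau_k^{-2}\leq R^2/r^2$, so by Jensen's inequality the mean of the $\tau_k$ is at least $r\sqrt{N}/R$. Since $\delta_N=\delta_0\prod_k(1-\tau_k)$, the inequality of arithmetic and geometric means shows that a constant $\tau_k$ is optimal. Thus
\begin{equation}\label{Eq:ball}
\VCal_N(R,\Delta)=\Delta\left(1-\frac{r\sqrt{N}}{R}\right)_+^N.
\end{equation}
The scale $N\approx(R/r)^{2/3}$ found by~\citet{Carmon-2020} is where this expression first falls by a constant factor.

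\section{Lyapunov Function and Exactly Optimal Acceleration}\label{sec:Lyapunov}
In this section $\rho(s)=(\theta s)^{1/p}$ and $\Delta=+\infty$, so that $\psi(s)=\theta^{1/p}s^{(p+1)/p}$. We solve the control problem and show that a segment can replace the triangle.

\subsection{Rate of convergence}
Let $t_1=p+1$. For $k\geq2$, let $t_k$ be the unique solution in $(p+1,+\infty)$ of
\begin{equation}\label{Def:t}
t_k^p(t_k-p-1)^{\frac{p+1}{2}}=t_{k-1}^{p+1}(t_{k-1}-p)^{\frac{p-1}{2}}.
\end{equation}

\begin{algorithm}[!t]
\caption{Exactly Optimal $p$-th Order Algorithm}\label{Algorithm:II}
\begin{algorithmic}
\STATE \textbf{STEP 0:} Take $x_0\in\br^d$. Set $v_0=x_0$ and $k=1$.
\STATE \textbf{STEP 1:} Find $y_k\in[x_{k-1},v_{k-1}]$, $x_k\in\br^d$ and $g_k\in\partial\Phi(x_k)$ such that
\begin{equation*}
\langle g_k,y_k-x_k\rangle\geq\theta^{\frac{1}{p}}\|g_k\|^{\frac{p+1}{p}},\qquad\langle g_k,z-y_k\rangle\geq0\ \text{ for } z\in\{x_{k-1},v_{k-1}\}.
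\end{equation*}
\STATE \textbf{STEP 2:} If $g_k=0$, \textbf{stop}. Otherwise solve $\lambda_k^p\|g_k\|^{p-1}=\theta$ and set $v_k=v_{k-1}-\frac{t_k}{p}\lambda_kg_k$.
\STATE \textbf{STEP 3:} Increase $k$ by one and return to \textbf{STEP 1}.
\end{algorithmic}
\end{algorithm}

The oracle implements STEP 1 of Algorithm~\ref{Algorithm:II} with width one: minimize $\Phi_\rho$ over the segment and take the answer there. Indeed, $K$ is differentiable, so $g_k=\nabla\Phi_\rho(y_k)$ and Eq.~\eqref{Eq:VI} holds. STEP 2 then reads $v_k=v_{k-1}+\frac{t_k}{p}(x_k-y_k)$.

\begin{theorem}\label{Theorem:Power}
For every real $p\geq1$ and every $N\geq1$, Algorithm~\ref{Algorithm:II} satisfies
\begin{equation}\label{Eq:exact}
\Phi(x_N)-\Phi^\star\ \leq\ \VCal_N(R,+\infty)\ =\ \frac{p^pR^{p+1}}{\theta\,t_N^{p+1}(t_N-p)^{\frac{p-1}{2}}}.
\end{equation}
This value is the minimax error for every width $m\geq1$ and every $d\geq(m+2)N+2$. Moreover, $t_N\geq N+p$ and $t_N/N\rightarrow1$, so that
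\begin{equation*}
\lim_{N\rightarrow\infty}N^{\frac{3p+1}{2}}\,\VCal_N(R,+\infty)=\frac{p^pR^{p+1}}{\theta}.
\end{equation*}
\end{theorem}

\begin{remark}
For $p=1$, Eq.~\eqref{Def:t} is $t_k(t_k-2)=t_{k-1}^2$, and Eq.~\eqref{Eq:exact} is the known exact value $R^2/(\theta t_N^2)$ for proximal steps of constant size~\citep{Guler-1992,Jang-2023}. For general $p$, the analysis of~\citet[Section~4.2]{Lin-2022} with exact steps gives $\frac{1}{2}(p+1)^{(3p+1)/2}$ in place of $p^p$.
\end{remark}

Put $\nu=\frac{2}{p+1}\in(0,1]$, so that $p\nu=2-\nu$. Our Lyapunov function is
\begin{equation}\label{Def:Lyapunov}
\ECal_k=A_k\big(\theta(\Phi(x_k)-\Phi^\star)\big)^\nu+\|v_k-x^\star\|^2,\qquad A_0=0,\quad A_k=p^{\nu-2}t_k^2(t_k-p)^{1-\nu}.
\end{equation}
The Lyapunov function of~\citet{Lin-2022} is linear in the gap, and its weight depends on the trajectory. In Eq.~\eqref{Def:Lyapunov} the weight is predetermined and the dependence on the gap is concave. As the proof will show, the first term is the least cost at which the control problem can reach the current gap in $k$ steps. We need three lemmas.

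\begin{lemma}\label{Lemma:t}
We have $t_k\geq t_{k-1}+1$ for $k\geq2$, and $t_k-t_{k-1}\rightarrow1$. In particular, $A_k$ is increasing.
\end{lemma}
\begin{proof}
For $t>p$, the inequality of arithmetic and geometric means gives $(t+1)^p(t-p)\leq t^{p+1}$. So the left side of Eq.~\eqref{Def:t}, which increases with $t_k$, is at most the right side when $t_k$ is replaced by $t_{k-1}+1$. This proves the first claim, and $t_k\rightarrow+\infty$. Taking logarithms in Eq.~\eqref{Def:t} gives
\begin{equation*}
\frac{3p+1}{2}\log\frac{t_k}{t_{k-1}}=\frac{p-1}{2}\log\left(1-\frac{p}{t_{k-1}}\right)-\frac{p+1}{2}\log\left(1-\frac{p+1}{t_k}\right).
\end{equation*}
Hence $t_k/t_{k-1}\rightarrow1$. After multiplication by $t_{k-1}$, the right side tends to $\frac{(p+1)^2-p(p-1)}{2}=\frac{3p+1}{2}$. Thus $t_{k-1}\log(t_k/t_{k-1})\rightarrow1$, which gives the second claim.
\end{proof}

\begin{lemma}\label{Lemma:Bellman}
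Let $k\geq1$, $s>0$ and $a=t_k\lambda(s)/p$. For every $\delta\geq0$, the number $c=\delta+\psi(s)$ satisfies
\begin{equation}\label{Eq:Bellman}
A_k(\theta\delta)^\nu-A_{k-1}(\theta c)^\nu\ \leq\ 2ac-a^2s^2\ \leq\ \frac{c^2}{s^2}.
\end{equation}
Both inequalities are equalities when $\psi(s)=pc/t_k$.
\end{lemma}
\begin{proof}
Put $\tau=p/t_k\in(0,1)$. We first record that
\begin{equation}\label{Eq:A}
A_k=p\tau^{\nu-3}(1-\tau)^{1-\nu},\qquad A_{k-1}=\tau^{\nu-3}\big(p-(p+1)\tau\big).
\end{equation}
The first identity restates the definition of $A_k$. The right side of the second equals $p^{\nu-2}t_k^{2-\nu}(t_k-p-1)$. This is zero for $k=1$. For $k\geq2$ it equals $A_{k-1}$, by Eq.~\eqref{Def:t} raised to the power $\nu$.

Fix $s$, write $\psi=\psi(s)$, and regard the left side of Eq.~\eqref{Eq:Bellman} as the function
\begin{equation*}
F(c)=\theta^\nu\big(A_k(c-\psi)^\nu-A_{k-1}c^\nu\big),\qquad c\geq\psi.
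\end{equation*}
Since $A_k\geq A_{k-1}$, we have $F''(c)=-\nu(1-\nu)\theta^\nu(A_k(c-\psi)^{\nu-2}-A_{k-1}c^{\nu-2})\leq0$ for $c>\psi$. So $F$ is concave.

Let $\bar{c}=\psi/\tau=as^2$. The power law gives $s^2=\theta^{-\nu}\psi^{2-\nu}$, and hence $(\theta\bar{c})^\nu\tau^{\nu-2}=\bar{c}^2/s^2$. By Eq.~\eqref{Eq:A} and $\nu(p+1)=2$,
\begin{align*}
F(\bar{c})&=(\theta\bar{c})^\nu\big(A_k(1-\tau)^\nu-A_{k-1}\big)=(\theta\bar{c})^\nu\tau^{\nu-2}=a^2s^2,\\
F'(\bar{c})&=\frac{\nu(\theta\bar{c})^\nu}{\bar{c}}\big(A_k(1-\tau)^{\nu-1}-A_{k-1}\big)=\frac{\nu(p+1)(\theta\bar{c})^\nu\tau^{\nu-2}}{\bar{c}}=2a.
\end{align*}
The line $2ac-a^2s^2$ is therefore tangent at $\bar{c}$ to the concave function $F$. It is also tangent at $\bar{c}$ to the convex function $c^2/s^2$. All claims follow.
\end{proof}

\begin{lemma}\label{Lemma:descent}
At every iteration of Algorithm~\ref{Algorithm:II} with $g_k\neq0$, we have $\ECal_k\leq\ECal_{k-1}$.
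\end{lemma}
\begin{proof}
Let $s=\|g_k\|$, $a=t_k\lambda_k/p$, $\delta=\Phi(x_k)-\Phi^\star$ and $c=\delta+\psi(s)$. Lemma~\ref{Lemma:basic} gives $\Phi(x_{k-1})-\Phi^\star\geq c$ and
\begin{equation*}
\|v_k-x^\star\|^2-\|v_{k-1}-x^\star\|^2=-2a\langle g_k,v_{k-1}-x^\star\rangle+a^2s^2\leq-(2ac-a^2s^2).
\end{equation*}
Hence $\ECal_k-\ECal_{k-1}\leq A_k(\theta\delta)^\nu-A_{k-1}(\theta c)^\nu-(2ac-a^2s^2)$, which is nonpositive by Lemma~\ref{Lemma:Bellman}.
\end{proof}

\paragraph{Proof of Theorem~\ref{Theorem:Power}:} Let $\bar\delta$ solve $A_N(\theta\bar\delta)^\nu=R^2$. Since $A_N^{1/\nu}=p^{-p}t_N^{p+1}(t_N-p)^{(p-1)/2}$, the number $\bar\delta$ is the right side of Eq.~\eqref{Eq:exact}.

Along any trajectory of the control problem, summing Eq.~\eqref{Eq:Bellman} with $(\delta,c,s)=(\delta_k,\delta_{k-1},s_k)$ gives
\begin{equation*}
A_N(\theta\delta_N)^\nu\leq\sum_{k=1}^N\frac{\delta_{k-1}^2}{s_k^2}.
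\end{equation*}
So $\VCal_N(R,+\infty)\leq\bar\delta$. Conversely, take $\delta_N=\bar\delta$, $\delta_{k-1}=\delta_k/(1-p/t_k)$ and $\psi(s_k)=p\delta_{k-1}/t_k$. Then equality holds at every step, and the sum is $R^2$. Thus $\VCal_N(R,+\infty)=\bar\delta$.

If Algorithm~\ref{Algorithm:II} stops by iteration $N$, its error is zero. Otherwise Lemma~\ref{Lemma:descent} gives $\ECal_N\leq\ECal_0\leq R^2$, and so $\Phi(x_N)-\Phi^\star\leq\bar\delta$. The matching lower bound is Theorem~\ref{Theorem:Exact}, and the claims about $t_N$ follow from Lemma~\ref{Lemma:t}. \hfill$\square$

\subsection{Tensor algorithms and gradient norm minimization}
STEP 1 asks only for two inequalities, and tensor steps can supply them. Let $p\geq2$ be an integer, $\ell>0$ and $\Phi\in\FCal_\ell^p(\br^d)$. Define
\begin{equation*}
T(y)=\argmin_{x\in\br^d}\ \left\{\sum_{j=0}^p\frac{1}{j!}\nabla^{(j)}\Phi(y)[x-y]^j+\frac{p\ell}{(p+1)!}\|x-y\|^{p+1}\right\}.
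\end{equation*}
The function being minimized is convex~\citep[Theorem~1]{Nesterov-2021a}. It is coercive and analytic away from $y$, so it is not constant on any segment. Its minimizer is therefore unique. The coercivity is locally uniform in $y$, so $T$ is continuous.

\begin{corollary}\label{Cor:Tensor}
With $\theta=\frac{p!}{(p+1)\ell}$, STEP 1 of Algorithm~\ref{Algorithm:II} can always be satisfied with $x_k=T(y_k)$. The resulting iterates satisfy
\begin{equation*}
\Phi(x_k)-\Phi^\star\leq\frac{(p+1)p^p}{p!}\cdot\frac{\ell R^{p+1}}{(k+p)^{p+1}k^{\frac{p-1}{2}}},\qquad\min_{1\leq i\leq k}\|\nabla\Phi(x_i)\|^2=O(k^{-3p}).
\end{equation*}
For $p=2$, the first bound is $6\ell R^3/((k+2)^3\sqrt{k})$.
\end{corollary}
\begin{proof}
The first inequality of STEP 1 is known~\citep{Doikov-2022}, and we recall the argument. Let $x=T(y)$, $g=\nabla\Phi(x)$, $u=\|x-y\|$ and $H=p\ell/p!$. The optimality condition for $x$ and Taylor's theorem give $\|g-Hu^{p-1}(y-x)\|\leq Hu^p/p$. We may assume $g\neq0$, and then $u>0$. Squaring gives
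\begin{equation*}
\langle g,y-x\rangle\geq\frac{\|g\|^2+(1-p^{-2})H^2u^{2p}}{2Hu^{p-1}}.
\end{equation*}
As a function of $u$, the right side is smallest when $(1+1/p)Hu^p=\|g\|$, that is, when $u=(\theta\|g\|)^{1/p}$. Its value there is $u\|g\|=\psi(\|g\|)$.

For the second inequality, let $h(y)=\langle\nabla\Phi(T(y)),v_{k-1}-x_{k-1}\rangle$. If $h(x_{k-1})\geq0$, take $y_k=x_{k-1}$. If $h(v_{k-1})\leq0$, take $y_k=v_{k-1}$. Otherwise take a zero of the continuous function $h$ on the segment.

The bound on the gap now follows from Theorem~\ref{Theorem:Power} and $t_k\geq k+p$. Finally, Lemma~\ref{Lemma:basic} gives $\psi(\|g_i\|)\leq\Phi(x_{i-1})-\Phi(x_i)$. Summing over $k<i\leq2k$ gives $\min_{i\leq2k}\|g_i\|^{(p+1)/p}=O(k^{-(3p+3)/2})$, which is the second bound.
\end{proof}

\section{Open-Loop Control and the Necessity of Feedback}\label{sec:open}
With exact steps, Algorithm~\ref{Algorithm:II} uses feedback only to place $y_k$ on its segment. For $p=1$ this position can be fixed in advance without loss. In this section we show that at $p=\infty$, fixing the coefficients in advance destroys acceleration.

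\subsection{Open-loop inertial methods}
An \emph{open-loop inertial method} starts from $y_1=x_0$. For $k=1,\ldots,N$, it obtains an answer $(x_k,g_k)$ at $y_k$, stops if $g_k=0$, and otherwise sets
\begin{equation}\label{Def:open}
y_{k+1}=x_k-\sum_{j=1}^k\mu_{kj}(\|g_j\|)\frac{g_j}{\|g_j\|}.
\end{equation}
Here the $\mu_{kj}:(0,+\infty)\rightarrow[0,+\infty)$ are arbitrary nondecreasing functions. They are fixed before the run, and they may depend on $\rho$, $N$, $R$ and $\Delta$.

The class contains the discrete counterparts of Eq.~\eqref{Sys:general},
\begin{equation*}
y_{k+1}=x_k+\alpha_k(x_k-x_{k-1})+\beta_k(x_k-y_k)-b_kg_k,
\end{equation*}
for all nonnegative schedules $(\alpha_k,\beta_k,b_k)$. To see this, take $\mu_{kk}(s)=(\alpha_k+\beta_k)\rho(s)+b_ks$ and $\mu_{kj}=\alpha_k\mu_{k-1,j}$ for $j<k$. It thus covers the momentum rules of Nesterov and G\"uler, over-relaxation and scheduled restarts. It also allows arbitrary nonnegative memory kernels, and clipping or normalization of the gradients.

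\begin{theorem}\label{Theorem:Open}
Let $\rho$ be a law with $\rho\leq r$. Suppose that $\Delta<+\infty$, $1\leq N\leq R/(132r)$ and $d\geq N+2$. For every open-loop inertial method, there are an instance and answers for it such that
\begin{equation*}
\Phi(z)-\Phi^\star\geq\frac{\Delta}{2},\qquad\forall z\in\{x_0,\ldots,x_N,y_1,\ldots,y_{N+1}\}.
\end{equation*}
\end{theorem}

\begin{remark}
For the ball law, the method without inertia has error at most $(1-r/R)^N\Delta$~\citep{Carmon-2020,Richtarik-2026}. So $\Theta(R/r)$ is the right order for this class, and inertia gains at most a constant factor.
\end{remark}

The idea is that a method which moves quickly down a linear slope can be led onto steep pieces that hide one another. We choose the pieces so that the steps they generate all increase one linear functional. The method's own inertia then keeps this functional large, which keeps the next piece high.

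Set $x_0=0$, $D=R/2$ and $s_0=\Delta/D$. Let $e_0,\ldots,e_{N+1}$ be orthonormal, and fix $\xi\in[0,D/2]$. For $0\leq n\leq N+1$, put
\begin{equation*}
W_n=\Span\{e_0,\ldots,e_n\},\qquad w_n=e_0+2\sum_{i=1}^ne_i,\qquad Z_n(x)=\langle w_n,x\rangle-\xi,
\end{equation*}
and write $w=w_{N+1}$ and $Z=Z_{N+1}$. Then $Z=Z_n$ on $W_n$, and $\|w_n\|^2=4n+1$. For $1\leq n\leq N+1$, put
\begin{equation*}
L_n(x)=G_n\left(\frac{Z_{n-1}(x)}{8n}-\langle e_n,x\rangle\right),\qquad G_n=8^{N+1-n}\frac{\Delta}{r}.
\end{equation*}
Our function is
\begin{equation}\label{Def:hard}
\Phi(x)=\big(\Delta-s_0\langle e_0,x\rangle\big)_++\max\{0,L_1(x),\ldots,L_{N+1}(x)\}.
\end{equation}

\begin{lemma}\label{Lemma:instance}
The function in Eq.~\eqref{Def:hard} is an instance with $\Phi^\star=0$. For $0\leq u\leq\xi$, we have $\Phi(ue_0)\geq\Delta/2$ and $-s_0e_0\in\partial\Phi(ue_0)$.
\end{lemma}
\begin{proof}
Every $L_n$ is nonpositive at $ue_0$. So $\Phi$ coincides there with its affine minorant $\Delta-s_0\langle e_0,x\rangle$. This proves the second claim and shows that $\Phi(0)=\Delta$.

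Define $x^\star\in W_{N+1}$ recursively by $\langle e_0,x^\star\rangle=D$ and $\langle e_n,x^\star\rangle=Z_{n-1}(x^\star)/(8n)$. Then $\Phi(x^\star)=0=\min\Phi$. We have $0\leq Z_0(x^\star)\leq D$ and $Z_n(x^\star)=(1+\frac{1}{4n})Z_{n-1}(x^\star)$. Hence $Z_{n-1}(x^\star)\leq D\exp(\frac{1+\log n}{4})\leq2Dn^{1/4}$, and
\begin{equation*}
\|x^\star\|^2\leq D^2+\frac{D^2}{16}\sum_{n\geq1}n^{-3/2}\leq2D^2\leq R^2. \qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{Lemma:trap}
Let $1\leq n\leq N+1$, and let $y\in W_{n-1}$ satisfy $Z(y)\geq32rn$. Then $\Phi(y)\geq\Delta$, and there is an answer $(x,g)$ at $y$ with
\begin{equation*}
x,g\in W_n,\qquad\Phi(x)\geq\Delta,\qquad-\langle w,g\rangle\geq\|g\|\geq s_0.
\end{equation*}
\end{lemma}
\begin{proof}
Write $\nabla L_i=-G_iq_i$, where $q_i=e_i-w_{i-1}/(8i)$. Since $\|w_{i-1}\|^2=4i-3$, we have
\begin{equation}\label{Eq:q}
\|q_i\|\leq\frac{3}{2}\leq2-\frac{4i-3}{8i}=\langle w,q_i\rangle.
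\end{equation}
Let $\Phi^{(n)}$ be the function in Eq.~\eqref{Def:hard} with the pieces $L_i$, $i>n$, deleted. Let $(x,g)$ be an answer for $\Phi^{(n)}$ at $y$. We have $L_n(y)=G_nZ(y)/(8n)\geq4rG_n\geq\Delta$. Since $\|x-y\|\leq r$, we also have
\begin{equation}\label{Eq:high}
L_n(x)\geq G_n\left(\frac{Z(y)}{8n}-\frac{3r}{2}\right)\geq\frac{G_nZ(y)}{16n}\geq2rG_n\geq\Delta.
\end{equation}
In particular, the zero piece of the maximum is inactive at $x$. Therefore
\begin{equation*}
-g=\pi_0s_0e_0+\sum_{i=1}^n\pi_iG_iq_i,\qquad\text{with } \pi_0,\ldots,\pi_n\geq0\ \text{ and }\ \sum_{i=1}^n\pi_i=1.
\end{equation*}
Thus $g\in W_n$, and Eq.~\eqref{Eq:q} gives $-\langle w,g\rangle\geq\max\{\|g\|,G_n\}$. Using $\|w_n\|\le3n\leq6N$ and $D\geq66Nr$, we obtain
\begin{equation*}
\|g\|\geq\frac{G_n}{\|w_n\|}\geq\frac{\Delta}{6Nr}\geq s_0.
\end{equation*}
So $g\neq0$, and $x\in W_n$ by Eq.~\eqref{Eq:answer}.

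It remains to restore the deleted pieces. We have $0<Z(y)\leq Z(x)\leq Z(y)+3nr\leq2Z(y)$. For $i>n$, it follows from Eq.~\eqref{Eq:high} that
\begin{equation*}
L_i(x)=\frac{G_iZ(x)}{8i}\leq\frac{G_nZ(y)}{32n}<L_n(x).
\end{equation*}
So $\Phi=\Phi^{(n)}$ near $x$, and $(x,g)$ is an answer for $\Phi$.
\end{proof}

\paragraph{Proof of Theorem~\ref{Theorem:Open}:} Let $\sigma_k=\sum_{j=1}^k\mu_{kj}(s_0)\geq0$. On the affine function $\Delta-s_0\langle e_0,x\rangle$, the method visits the points $\bar{y}_ke_0$ and $\bar{x}_ke_0$, where
\begin{equation*}
\bar{y}_k=(k-1)\rho(s_0)+\sum_{i<k}\sigma_i,\qquad\bar{x}_k=\bar{y}_k+\rho(s_0).
\end{equation*}
These numbers satisfy $0\leq\bar{y}_k\leq\bar{x}_k\leq\bar{y}_{k+1}$. Define $B_k=\sum_{i=1}^k(\sigma_i-32r)$ for $0\leq k\leq N$.

\textit{Suppose first that $B_N\leq0$.} Then $\bar{y}_{N+1}\leq33Nr\leq D/2$. The method visits the same points on the instance $(\Delta-s_0\langle e_0,x\rangle)_+$, and all of them have gap at least $\Delta/2$.

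\textit{Suppose now that $B_N>0$.} Since $B_0=0$, there is $t\in\{1,\ldots,N\}$ with $B_{t-1}=\min_{0\leq k\leq N}B_k\leq0$. This choice gives
\begin{equation}\label{Eq:launch}
\bar{x}_t\leq33Nr\leq\frac{D}{2},\qquad\sum_{i=t}^{t+n-1}\sigma_i\geq32rn\quad\text{for } 1\leq n\leq N+1-t.
\end{equation}
Take $\Phi$ from Eq.~\eqref{Def:hard} with $\xi=\bar{x}_t$. By Lemma~\ref{Lemma:instance}, the first $t$ answers for the affine function are answers for $\Phi$, and all points up to $x_t$ have gap at least $\Delta/2$. Their subgradients $g_j=-s_0e_0$ satisfy $-\langle w,g_j\rangle=\|g_j\|=s_0$.

We prove by induction on $n=1,\ldots,N+1-t$ that
\begin{equation}\label{Eq:induction}
y_{t+n}\in W_{n-1},\qquad Z(y_{t+n})\geq\sum_{i=t}^{t+n-1}\sigma_i.
\end{equation}
For $n=1$, this holds because $y_{t+1}=(\xi+\sigma_t)e_0$. Suppose that it holds up to $n$, and let $k=t+n\leq N$. By Eq.~\eqref{Eq:launch}, we can answer at $y_{t+1},\ldots,y_k$ as in Lemma~\ref{Lemma:trap}. Then $x_k$ and $g_1,\ldots,g_k$ lie in $W_n$, and so does $y_{k+1}$. All these subgradients satisfy $-\langle w,g_j\rangle\geq\|g_j\|\geq s_0$. The functions $\mu_{kj}$ are nonnegative and nondecreasing, so Eq.~\eqref{Def:open} gives
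\begin{equation*}
Z(y_{k+1})\geq Z(x_k)+\sum_{j=1}^k\mu_{kj}(\|g_j\|)\geq Z(y_k)+\sigma_k.
\end{equation*}
This proves Eq.~\eqref{Eq:induction}. By Lemma~\ref{Lemma:trap}, every point after $x_t$ has gap at least $\Delta$. \hfill$\square$

\subsection{Closing the loop with one bit}
We now take an open-loop method and let it reject a step that increases the objective. Consider the ball law with $\Delta<+\infty$, and set
\begin{equation*}
\tau=\left(\frac{r}{R}\right)^{2/3},\qquad a=\frac{r^2}{\tau^2\Delta},\qquad\eta(s)=\max\left\{r,\min\left\{as,\frac{r}{\tau}\right\}\right\}.
\end{equation*}
Starting from $z_0=v_0=x_0$, iterate
\begin{equation}\label{DSys:bit}
\left\{\begin{array}{l}
y_k=(1-\tau)z_{k-1}+\tau v_{k-1},\quad\text{with answer } (x_k,g_k),\\[2pt]
v_k=v_{k-1}-\eta(\|g_k\|)\,g_k/\|g_k\|,\\[2pt]
z_k=x_k\ \text{ if } \Phi(x_k)\leq\Phi(z_{k-1}),\quad\text{and } z_k=z_{k-1}\ \text{ otherwise}.
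\end{array}\right.
\end{equation}
If $g_k=0$, we stop with $z_k=x_k$. The comparison is the monotone safeguard of~\citet{Beck-2009}, and the clipping follows the momentum damping of~\citet{Carmon-2022}.

\begin{theorem}\label{Theorem:Bit}
Let $R\geq132r$. The iterates of Eq.~\eqref{DSys:bit} satisfy $\Phi(z_N)-\Phi^\star\leq\Delta/2$ whenever $N\geq3(R/r)^{2/3}$. If the last line is replaced by $z_k=x_k$, the resulting method is an open-loop inertial method, and Theorem~\ref{Theorem:Open} applies to it.
\end{theorem}
\begin{proof}
If $z_k=x_k$ for all $k$, then $y_{k+1}-x_k=\tau(v_k-x_k)$ and
\begin{equation*}
v_k-x_k=(1-\tau)(v_{k-1}-x_{k-1})-\big(\eta(\|g_k\|)-r\big)\frac{g_k}{\|g_k\|}.
\end{equation*}
This is Eq.~\eqref{Def:open} with $\mu_{kj}=\tau(1-\tau)^{k-j}(\eta-r)$, which proves the second claim.

For the first claim, suppose that $\Phi(z_N)-\Phi^\star>\Delta/2$. Then $\delta_k=\Phi(z_k)-\Phi^\star$ and $\tilde\delta_k=\Phi(x_k)-\Phi^\star$ exceed $\Delta/2$ for all $k\leq N$. Define
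\begin{equation*}
P_k=\frac{2a}{\tau}\delta_k+\|v_k-x^\star\|^2,\qquad\text{so that}\qquad P_0\leq\frac{2r^2}{\tau^3}+R^2=3R^2.
\end{equation*}
We show by induction that $P_k\leq P_{k-1}-r^2/\tau^2$ and $\|z_k-x^\star\|\leq\sqrt{3}R$.

By the induction hypothesis, $z_{k-1}$ and $v_{k-1}$ lie within $\sqrt{3}R$ of $x^\star$, and hence so does $y_k$. Since $\langle y_k-x_k,x_k-x^\star\rangle\geq0$, the same is true of $x_k$, and thus of $z_k$. By convexity, $s=\|g_k\|\geq\Delta/(2\sqrt{3}R)$. Therefore $as\geq r(R/r)^{1/3}/(2\sqrt{3})\geq r$, and
\begin{equation*}
\eta(s)=\min\{as,r/\tau\}=\gamma as\qquad\text{for some } \gamma\in(0,1].
\end{equation*}
The identity $\tau(v_{k-1}-x^\star)=(y_k-x_k)+\tau(x_k-x^\star)+(1-\tau)(x_k-z_{k-1})$ and convexity give
\begin{equation*}
\tau\langle g_k,v_{k-1}-x^\star\rangle\geq rs+(\tilde\delta_k-\delta_{k-1})+\tau\delta_{k-1}.
\end{equation*}
The comparison gives $\delta_k-\delta_{k-1}=\min\{0,\tilde\delta_k-\delta_{k-1}\}\leq\gamma(\tilde\delta_k-\delta_{k-1})$. Expanding $\|v_k-x^\star\|^2$ and using $\eta(s)\leq r/\tau$, we obtain
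\begin{equation*}
P_k-P_{k-1}\leq-\frac{2r\eta(s)}{\tau}-2\gamma a\delta_{k-1}+\eta(s)^2\leq-\frac{r\eta(s)}{\tau}-\gamma a\Delta.
\end{equation*}
Either $\eta(s)=r/\tau$ or $\gamma=1$, and in both cases the right side is at most $-r^2/\tau^2$. This completes the induction. Since $P_N>0$, we conclude that $N<3R^2\tau^2/r^2=3(R/r)^{2/3}$.
\end{proof}

\subsection{Discussion}
\paragraph{What the feedback must do.} The exponent in Theorem~\ref{Theorem:Bit} is that of~\citet{Carmon-2020,Carmon-2022}. The new point is the separation. The methods in Theorem~\ref{Theorem:Open} satisfy the algebraic equation at every step, and they may scale each gradient by a function of its norm. At $p=\infty$, the algebraic equation therefore does not produce acceleration by itself. The comparison adds the ability to withhold the accumulated velocity in response to an observation.

\paragraph{Finite order.} The slopes in Eq.~\eqref{Def:hard} span a factor of $8^N$. Under a power law with fixed $p$, the steeper pieces would produce much longer steps, and Eq.~\eqref{Eq:high} would fail. A separation at finite order needs a different construction.

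\section{Conclusions}\label{sec:conclusions}
The algebraic equation that links the step size to the gradient norm determines the exact minimax error of convex minimization, through the scalar control problem in Eq.~\eqref{Def:control}. At order $p$, the value function of that problem supplies a Lyapunov function, and its tangent lines supply the coefficients of an exactly optimal algorithm. At $p=\infty$, open-loop inertia with nonnegative coefficients gives no acceleration, while one comparison per step gives the optimal exponent.

Three questions remain. The first is to find the best open-loop exponent for each finite $p\geq2$, and to decide whether coefficients of both signs can help. The second is to compute the exact error when each iteration is a single oracle call, for which Theorem~\ref{Theorem:Exact} gives only a lower bound. The third is to obtain an exact value for the derivative oracle on $\FCal_\ell^p(\br^d)$, for which Corollary~\ref{Cor:Tensor} gives only an upper bound on the number of iterations.

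\begin{thebibliography}{99}\small

\bibitem[Agarwal and Hazan(2018)]{Agarwal-2018}
N.~Agarwal and E.~Hazan. Lower bounds for higher-order convex optimization. In \emph{COLT}, 2018.

\bibitem[Ahookhosh and Nesterov(2021)]{Ahookhosh-2021}
M.~Ahookhosh and Y.~Nesterov. High-order methods beyond the classical complexity bounds, II: inexact high-order proximal-point methods with segment search. arXiv:2109.12303, 2021.

\bibitem[Arjevani et~al.(2019)]{Arjevani-2019}
Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178:327--360, 2019.

\bibitem[Beck and Teboulle(2009)]{Beck-2009}
A.~Beck and M.~Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. \emph{IEEE Transactions on Image Processing}, 18(11):2419--2434, 2009.

\bibitem[Bubeck et~al.(2019)]{Bubeck-2019}
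S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Near-optimal method for highly smooth convex optimization. In \emph{COLT}, 2019.

\bibitem[Carmon et~al.(2020)]{Carmon-2020}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

\bibitem[Carmon et~al.(2022)]{Carmon-2022}
Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. In \emph{NeurIPS}, 2022.

\bibitem[Doikov(2026)]{Doikov-2026}
N.~Doikov. Primal acceleration of Newton's method. arXiv:2608.21359, 2026.

\bibitem[Doikov and Nesterov(2022)]{Doikov-2022}
N.~Doikov and Y.~Nesterov. Local convergence of tensor methods. \emph{Mathematical Programming}, 193:315--336, 2022.

\bibitem[Dorn(2026)]{Dorn-2026}
Y.~Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

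\bibitem[Drori(2017)]{Drori-2017}
Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 39:1--16, 2017.

\bibitem[Drori and Taylor(2020)]{Drori-2020}
Y.~Drori and A.~B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Mathematical Programming}, 184:183--220, 2020.

\bibitem[Drori and Teboulle(2014)]{Drori-2014}
Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem[Drori and Teboulle(2016)]{Drori-2016}
Y.~Drori and M.~Teboulle. An optimal variant of Kelley's cutting-plane method. \emph{Mathematical Programming}, 160:321--351, 2016.

\bibitem[Gasnikov et~al.(2019)]{Gasnikov-2019}
A.~Gasnikov, P.~Dvurechensky, E.~Gorbunov, E.~Vorontsova, D.~Selikhanovych, and C.~A. Uribe. Optimal tensor methods in smooth convex and uniformly convex optimization. In \emph{COLT}, 2019.

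\bibitem[Grimmer and Wang(2025)]{Grimmer-2025}
B.~Grimmer and A.~L. Wang. Subgame perfect methods in nonsmooth convex optimization. arXiv:2511.13639, 2025.

\bibitem[G{\"u}ler(1992)]{Guler-1992}
O.~G{\"u}ler. New proximal point algorithms for convex minimization. \emph{SIAM Journal on Optimization}, 2(4):649--664, 1992.

\bibitem[Jang et~al.(2023)]{Jang-2023}
U.~Jang, S.~Das~Gupta, and E.~K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

\bibitem[Jiang et~al.(2019)]{Jiang-2019}
B.~Jiang, H.~Wang, and S.~Zhang. An optimal high-order tensor method for convex optimization. In \emph{COLT}, 2019.

\bibitem[Kim and Fessler(2016)]{Kim-2016}
D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Mathematical Programming}, 159:81--107, 2016.

\bibitem[Kovalev and Gasnikov(2022)]{Kovalev-2022}
D.~Kovalev and A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. In \emph{NeurIPS}, 2022.

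\bibitem[Lin and Jordan(2022)]{Lin-2022}
T.~Lin and M.~I. Jordan. A control-theoretic perspective on optimal high-order optimization. \emph{Mathematical Programming}, 195:929--975, 2022.

\bibitem[Ma and Chen(2026)]{Ma-2026a}
J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

\bibitem[Ma and Zhang(2026)]{Ma-2026b}
J.~Ma and J.~Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

\bibitem[Monteiro and Svaiter(2013)]{Monteiro-2013}
R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 23(2):1092--1125, 2013.

\bibitem[Nemirovski(1982)]{Nemirovski-1982}
A.~Nemirovski. Orth-method for smooth convex optimization (in Russian). \emph{Izvestia AN SSSR, Tekhnicheskaya Kibernetika}, 2, 1982.

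\bibitem[Nemirovski and Yudin(1983)]{Nemirovski-1983}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2008)]{Nesterov-2008}
Y.~Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. \emph{Mathematical Programming}, 112:159--181, 2008.

\bibitem[Nesterov(2021a)]{Nesterov-2021a}
Y.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Mathematical Programming}, 186:157--183, 2021a.

\bibitem[Nesterov(2021b)]{Nesterov-2021b}
Y.~Nesterov. Inexact high-order proximal-point methods with auxiliary search procedure. \emph{SIAM Journal on Optimization}, 31(4):2807--2828, 2021b.

\bibitem[Polyak(1969)]{Polyak-1969}
B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 9(3):14--29, 1969.

\bibitem[Richt{\'a}rik and Li(2026)]{Richtarik-2026}
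P.~Richt{\'a}rik and H.~Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147, 2026.

\bibitem[Vernimmen and Glineur(2026)]{Vernimmen-2026}
P.~Vernimmen and F.~Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.

\end{thebibliography}

\end{document}
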